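# Stable synchronization implies extensive memory in noisy oscillator networks with distributed native frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ phase oscillators with distributed native frequencies that store $p=\alpha N$ random binary patterns by the Hebb rule, under white noise of any fixed intensity $D>0$. Suppose that the frequency distribution is not a point mass and that the corresponding Kuramoto model has a linearly stable synchronized state with order parameter $r$. We prove that, for every sufficiently small $\alpha>0$, the network retrieves a pattern from a random cue attracted to that state and holds it up to time $e^{p}$, with probability exponentially close to one. The overlap settles at $r-(A+o(1))\alpha^{1/3}$ as $\alpha\to0$, with an explicit $A>0$. We verify the hypotheses for Lorentzian frequencies throughout the synchronized phase, for sufficiently narrow symmetric distributions when $D<1/2$, and for three widely separated peaks in an explicit range of $D$. In the last case the $\alpha^{1/3}$ term is due to the desynchronized neurons.

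## I. Introduction

Associative memory based on firing rates is well understood at small loading rate. The Hopfield network [1] has an energy function, and Newman [2] proved that energy barriers surround the stored patterns even when their number is proportional to the number of neurons. Much less is known when information is carried by the relative timing of oscillating neurons.

The basic model of such temporal coding is a network of Kuramoto oscillators [3] with Hebbian couplings. With identical native frequencies it has an energy function, and its capacity has been computed by the methods of statistical mechanics [4,5]. A distribution of frequencies removes the energy function and lets part of the network drift. Yamana, Shiino and Yoshioka [6] treated this case for binary patterns by the self-consistent signal-to-noise analysis, setting the outputs of the desynchronized neurons to zero. They predicted an extensive capacity, with two retrieval regimes for a three-peak distribution. Yoshioka and Shiino [7] added white noise, for phase-valued patterns, and replaced the fluctuating local fields by their time averages. These calculations agree with simulations but are not proofs.

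Other work gives reasons for doubt. Error-free retrieval is typically unstable [5,8]. Moreover, binary patterns are joined by continuous families of states $\xi^1\cos\vartheta+i\xi^2\sin\vartheta$, along which small perturbations carry the network from one memory to another [9,10]. A retrieval state is therefore only marginally stable at zero load. Rigorous capacity bounds have been obtained by changing the coupling function [8] or the architecture [11]. For a single pattern and weak frequency disorder, Giacomin, Luçon and Poquet [12] proved stability in the mean-field limit, and Luçon and Poquet [13] followed the finite system for times of order $\sqrt N$.

In the present paper we prove extensive retrieval for the model of Ref. [6] with added noise, at small load, whenever its one-pattern version synchronizes stably and the frequencies are not all equal. The distribution need not be narrow or symmetric. To our knowledge no such proof was available for any distribution of native frequencies. The marginal directions turn out to be stabilized by the cross-talk itself.

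Three of our tools are familiar: Volterra equations for the order parameter [14], comparison with independent oscillators by Girsanov's formula [15], and iteration over blocks of time [13].

## II. Analysis of the model

The network obeys

$$
d\phi_i=\Big[\omega_i-\sum_jJ_{ij}\sin(\phi_i-\phi_j)\Big]dt+\sqrt{2D}\,dW_i,\qquad J_{ij}=\frac1N\sum_{\mu=1}^{p}\xi_i^\mu\xi_j^\mu . \tag{1}
$$

Here $p=\lfloor\alpha N\rfloor$, the $\xi_i^\mu$ are unbiased signs, the $\omega_i$ have law $g$, and the $W_i$ are Brownian motions. All of them are independent.

Write $x_i=e^{i\phi_i}$ and $\xi_i=(\xi_i^\mu)_{\mu\le p}$. Let $\langle\cdot\rangle$ be the average over sites, $\|f\|=\langle|f|^2\rangle^{1/2}$, and $|\cdot|$ the Euclidean norm. The overlaps form the vector $m=\langle\xi x\rangle\in\mathbb C^p$. Neuron $i$ follows

$$
d\phi=\big[\omega+\operatorname{Im}(h(t)e^{-i\phi})\big]dt+\sqrt{2D}\,dW \tag{2}
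$$

in the local field $h_i=\xi_i\cdot m$.

For a prescribed field, let $P_{s,t}$ be the transition operator of (2), and put

$$
u(t,s,\cdot)=P_{s,t}e^{i\phi},\qquad K(t,s,\phi)k=\operatorname{Im}(ke^{-i\phi})\,\partial_\phi u(t,s,\phi).
$$

The real-linear map $K$ of $\mathbb C=\mathbb R^2$ is the response at time $t$ to a field pulse $k$ at time $s$. For a constant field, let $\rho_{\omega,h}$ be the stationary law, and put

$$
X(\omega,h)=\int e^{i\phi}d\rho_{\omega,h},\qquad \Phi(h)=\int X(\omega,h)\,g(d\omega).
$$

A *synchronized state* of the Kuramoto model is a solution $r>0$ of $\Phi(r)=r$, after a common shift of all frequencies if necessary. Such a shift does not affect the $|m^\mu|$, and we assume it has been made. In the constant field $r$ define

$$
\chi_\omega(t)=\int K(t,0,\phi)\,d\rho_{\omega,r},\qquad \chi=\int\chi_\omega\,g(d\omega),\qquad \Delta(\kappa)=\det\big(I-\hat\chi(\kappa)\big),
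$$

where $\hat\chi$ is the Laplace transform. Then $\Delta=0$ is the dispersion relation of the linearized Kuramoto model. The state is *linearly stable* if the only zero of $\Delta$ in $\operatorname{Re}\kappa\ge0$ is a simple zero at $\kappa=0$. Rotational symmetry forces a zero there.

A *cue* for pattern 1 is an initial state $x_i(0)=\xi_i^1e^{i\theta_i}$, where the pairs $(\omega_i,\theta_i)$ are i.i.d. and independent of the patterns and the noise. Its Kuramoto order parameter is the solution of $z(t)=\mathbb Ee^{i\phi(t)}$, where $\phi$ solves (2) with $h=z$ and $\phi(0)=\theta$. The cue is *attracted* if $z(t)\to re^{i\psi}$ for some $\psi$.

With $\Phi'$ the derivative along the real axis and $^*$ the complex conjugate, put

$$
w=1-\Phi'(r),\qquad v=\int\big(\operatorname{Im}[w^*X(\omega,r)]\big)^2g(d\omega),\qquad A=\frac12\Big(\frac{rv}{|w|^4}\Big)^{1/3}. \tag{3}
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c(\alpha)N}$ for large $N$, where $c(\alpha)>0$.

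**Theorem 1.** *Let $D>0$ and let $g$ not be a point mass. Suppose that $r$ is a linearly stable synchronized state, and fix a cue attracted to it. Then $0<A<\infty$, and there are $\alpha_0,C>0$ such that for each $0<\alpha\le\alpha_0$ the following hold w.o.p.*

*(i) For all $\log^2(1/\alpha)\le t\le e^p$,*

$$
\big||m^1(t)|-r\big|+\sum_{\mu\ge2}|m^\mu(t)|^2\le C\alpha^{1/3}.
$$

*(ii) For all $\alpha^{-1/3}\log(1/\alpha)\le t\le e^p$,*

$$
\big||m^1(t)|-r+A\alpha^{1/3}\big|\le \frac{C\alpha^{1/3}}{\log(1/\alpha)} .
$$

By a union bound, the same network retrieves each of its $p$ patterns when cued with it.

Below, $C,c,\gamma$ are positive constants that may change from line to line. They may depend on $D$, $g$, $r$ and the cue, but not on $\alpha$ or $N$. We begin with a single oscillator.

**Lemma 1.** *The following hold uniformly in $\omega$ and in continuous fields bounded by 2.*

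*(a) $|K(t,s,\cdot)|\le Ce^{-\gamma(t-s)}$. For two fields, $|K-\tilde K|\le Ce^{-\gamma(t-s)}\sup_{[s,t]}|h-\tilde h|$.*

*(b) If $\nu_t$ is the law of (2) and $h_0$ is a constant field, then in total variation*

$$
|\nu_t-\rho_{\omega,h_0}|\le Ce^{-\gamma t}|\nu_0-\rho_{\omega,h_0}|+C\int_0^t\frac{e^{-\gamma(t-s)}}{\sqrt{t-s}}|h(s)-h_0|\,ds .
$$

*(c) $X(\omega,\cdot)$ has bounded first and second derivatives. Its differential at $r$ is $\int_0^\infty\chi_\omega\,dt$.*

*Proof.* Subtracting $\omega t$ from the phase removes $\omega$ and leaves $|h|$ unchanged. We then have

$$
\sup|(P_{s,t}f)'|\le Ce^{-\gamma(t-s)}\min\big\{\sup|f'|,\ (t-s)^{-1/2}\sup|f|\big\}.
$$

For $t-s\le1$ this follows by differentiating the flow and from Bismut's formula. For longer times, the unit-time transition density is bounded below, so oscillations contract exponentially. Parts (a) and (b) now follow from Duhamel's formula

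$$
\tilde P_{s,t}f-P_{s,t}f=\int_s^t\tilde P_{s,\tau}\Big[\operatorname{Im}\big((\tilde h-h)(\tau)e^{-i\phi}\big)(P_{\tau,t}f)'\Big]d\tau. \tag{4}
$$

For constant fields, (4) gives $\rho_{\omega,h+k}(f)=\rho_{\omega,h}(f)+\rho_{\omega,h+k}(S_kf)$, where $S_kf=\operatorname{Im}(ke^{-i\phi})\int_0^\infty(P_{0,t}f)'dt$. The operator $S_k$ is linear in $k$ and has norm at most $C|k|$ on continuous functions. Its Neumann series proves (c). ∎

Since $\Phi(e^{i\psi}h)=e^{i\psi}\Phi(h)$, part (c) shows that $I-\hat\chi(0)$ maps $1$ to $w$ and $i$ to $0$. The zero of $\Delta$ is simple, so $w\ne0$. Also $\Delta'(0)>0$, because $\Delta$ has no positive zero and tends to 1 at $+\infty$.

Next we show that $v>0$. If $v=0$, integrating $\operatorname{Im}[w^*X]=0$ shows that $w$ is real. Hence $\operatorname{Im}X(\omega,r)=0$ for some $\omega\neq0$. The stationary current $j=(\omega-r\sin\phi)\rho-D\rho'$ is constant. Integrating $j$ and $j/\rho$ gives $2\pi j=\omega$ and $j\int\rho^{-1}=2\pi\omega$, so $\int\rho^{-1}=4\pi^2$. By Cauchy–Schwarz $\rho$ is uniform, which is impossible for $r>0$. Thus $0<A<\infty$.

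**Lemma 2.** *Let $r$ be linearly stable.*

*(a) The solution of $y=H+\chi*y$ on $t\ge0$ is $y=H+R*H$, where*

$$
|R(t)-\Pi|\le Ce^{-\gamma t},\qquad \Pi k=\frac{i\operatorname{Im}(w^*k)}{\Delta'(0)}. \tag{5}
$$

*(b) There is $\delta>0$, depending only on $D$, $r$ and the bounds on $R$, with the following property. If $|z(t)-re^{i\psi_0}|\le\delta$ on an interval of length $1/\delta$, then $z(t)$ converges exponentially to some $re^{i\psi}$.*

*Proof.* (a) By the Riemann–Lebesgue lemma and stability, $0$ is the only zero of $\Delta$ in some half-plane $\operatorname{Re}\kappa\ge-\gamma$. The transform of $R-\chi$ is $\hat\chi^2(I-\hat\chi)^{-1}$. By Plancherel's theorem it is integrable on vertical lines that avoid $0$. Shift the inversion contour to $\operatorname{Re}\kappa=-\gamma$. The residue at $0$ is $\operatorname{adj}(I-\hat\chi(0))/\Delta'(0)=\Pi$.

(b) Take $\psi_0=0$ and restart time at the end of the interval. Let $\epsilon$ be the supremum over $\omega$ of the distance between the phase law given $\omega$ and $\rho_{\omega,r}$. By Lemma 1(b), $\epsilon$ is small if $\delta$ is.

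On a fixed interval $[0,t_1]$, formula (4) and Gronwall's inequality show that $y=z-r$ is $O_{t_1}(\epsilon)$. With Lemma 1(b) they then give

$$
y=H+\chi*y+O_{t_1}(\epsilon^2),\qquad |H(t)|\le C\epsilon e^{-\gamma t}.
$$

Define $\psi_1=O(\epsilon)$ by $ir\psi_1=\Pi\int_0^\infty H$. By (a), $|z(t)-re^{i\psi_1}|\le C\epsilon e^{-\gamma t}+O_{t_1}(\epsilon^2)$. Choose $t_1$ large and then $\epsilon$ small. By Lemma 1(b), the laws at time $t_1$ are within $\epsilon/2$ of $\rho_{\omega,re^{i\psi_1}}$. Iteration proves the claim. ∎

We turn to the network. Multiplying $x_i$ and $\xi_i$ by $\xi_i^1$ preserves (1) and $m$, so we take $\xi_i^1=1$. Put

$$
\ell=\alpha^{1/6},\qquad L=\log^2(1/\alpha),\qquad T=L^4+2L .
$$

We take $\alpha$ small and then $N$ large. The symbol $\tilde O$ hides a fixed power of $L$. Note that $e^{-\gamma L}$ is smaller than every power of $\ell$.

Let $e_1$ be the first coordinate vector, and let $[k]_M$ be the point nearest to $k\in\mathbb C$ in the disc of radius $M$ about $0$. For real-linear maps $Z_i$ of $\mathbb C$, define an operator on $\mathbb C^p$ by

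$$
\mathcal A(Z)y=\langle\xi\,Z(\xi\cdot y)\rangle.
$$

A single map of $\mathbb C$, such as $\chi(t)$ or $\Pi$, acts on $\mathbb C^p$ coordinatewise.

**Lemma 3.** *W.o.p. the patterns satisfy, for all $|y|\le1$,*

$$
|\langle\xi(\xi\cdot y)\rangle-y|\le C\ell^3,\qquad \big\|\xi\cdot y-[\xi\cdot y]_L\big\|\le L\ell^3. \tag{6}
$$

*In particular $\|\xi\cdot y\|\le2|y|$ and $|\langle\xi f\rangle|\le2\|f\|$. Given such patterns, independent bounded $Z_i$ satisfy*

$$
\mathbb P\big(|\mathcal A(Z-\mathbb EZ)|>CL\eta\big)\le e^{-N\eta^2}\qquad(\eta\ge\ell^3). \tag{7}
$$

*If $Z_i$ and $f_i\in\mathbb C$ are bounded, i.i.d. and independent of the patterns, then w.o.p.*

$$
\mathcal A(Z)=\mathbb EZ_1+\tilde O(\ell^3),\qquad \langle\xi f\rangle=(\mathbb Ef_1)e_1+O(\ell^3). \tag{8}
$$

*Proof.* The first bound in (6) is the standard $C\sqrt{p/N}$ bound for a sample covariance matrix [16, Theorem 4.6.1].

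For fixed $y$, the variable $\xi_i\cdot y$ is subgaussian, so $\mathbb E\exp[c(|\xi_i\cdot y|-L)_+^2]\le e^\alpha$. The second bound, with $L\ell^3/2$ on the right, therefore fails with probability at most $e^{-cL^2\alpha N}$. A net of mesh $\alpha$ in the unit ball has at most $e^{Cp\sqrt L}$ points. A union bound proves (6).

For (7), test the operator on pairs $y,y'$ from a $1/4$-net of the unit sphere, which has $e^{Cp}$ points. Replacing $\xi\cdot y$ by $[\xi\cdot y]_L$ costs $CL\ell^3$. What remains is a sum of independent centered terms whose squared bounds add up to at most $CL^2/N$. Hoeffding's inequality gives (7).

Finally, (8) follows from (6) and (7). For its second part take $y=e_1$, which needs no truncation and hence no factor $L$. ∎

Two remarks let us use such estimates at all times $s\le t\le T$.

First, call a site *fast* if $|\omega_i|$ exceeds a threshold, chosen so that this has probability at most $\alpha^2/2$. W.o.p. there are at most $\alpha^2N$ fast sites. By (6), deleting them changes $\langle\xi f\rangle$ by $O(\alpha)$ and $\mathcal A(Z)$ by $\tilde O(\ell^3)$, for bounded $f$ and $Z$. At the other sites $u$ and $K$ are Lipschitz in $t$, uniformly in $N$. So it suffices to take $t$ in a finite grid that does not depend on $N$.

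Second, the time $s$ is always integrated over. Suppose a bound fails with probability at most $\epsilon$ for each $s$. By Fubini's theorem and Markov's inequality, it holds outside a set of $s$ of measure $\alpha$, except with probability $\epsilon T/\alpha$.

The next lemma controls the fluctuating local fields.

**Lemma 4.** *Fix patterns and frequencies as above, and any initial phases. Let $\bar m(t)$ and $\bar h_i(t)$ be deterministic and continuous, with $|\bar h_i|\le2$ and $\|\xi\cdot\bar m-\bar h\|=\tilde O(\ell^4)$. Let $\bar{\mathbb E}$, $u_i$ and $K_i$ refer to independent oscillators in the fields $\bar h_i$, started from the same phases. Put $y=m-\bar m$, and let $\sigma$ be the first time at which $|y|\ge\ell^{5/2}$. With probability at least $1-e^{-3p}$, for all $t\le T\wedge\sigma$,*

$$
m(t)=\langle\xi\,\bar{\mathbb E}x(t)\rangle+\int_0^t\mathcal A\big(\bar{\mathbb E}K(t,s,\phi(s))\big)y(s)\,ds+M(t)+\tilde O(\ell^4), \tag{9}
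$$

*where $|M(t)|\le C\ell^3$ and $\big|\int_0^tM\big|\le C\sqrt T\ell^3$.*

*Proof.* Omit the fast sites from all averages. Itô's formula along the true dynamics gives

$$
x_i(t)=u_i(t,0,\phi_i(0))+\int_0^tK_i(t,s,\phi_i(s))(h_i-\bar h_i)(s)\,ds+\sqrt{2D}\int_0^t\partial_\phi u_i(t,s,\phi_i(s))\,dW_i(s). \tag{10}
$$

Multiply by $\xi_i$, average, and call the last term $M(t)$. Replacing $h-\bar h$ by $\xi\cdot y$ costs $\tilde O(\ell^4)$.

We now replace $K$ by its mean. Under the independent law, (7) shows that

$$
E=\big\{|\mathcal A(K-\bar{\mathbb E}K)|>CL\ell^2\big\}
$$

has probability at most $e^{-N\ell^4}$ for fixed $s,t$. Up to time $\sigma$, the two drifts differ by at most $3\ell^{5/2}$ in the norm $\|\cdot\|$. The stopped Girsanov density therefore has second moment at most $e^{CNT\ell^5}$. By Cauchy–Schwarz,

$$
\mathbb P(E,\ s\le\sigma)\le e^{-N\ell^4/2+CNT\ell^5}\le e^{-4p}.
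$$

With the two remarks above, this gives (9).

Test $M(t)$ against a unit vector. By Lemma 1(a) and (6), the resulting stochastic integral has quadratic variation at most $C/N$. For $\int_0^tM$, stochastic Fubini gives the bound $CT/N$. The exponential martingale inequality and a net prove the stated bounds at grid times, except with probability $e^{-4p}$.

Between grid times $M$ moves by $O(\alpha)$. By (10) it suffices to check this for $\langle\xi x\rangle$. The drift is bounded in $\|\cdot\|$ uniformly in $N$, since $\|h\|\le4$. On a fine enough grid, the probability that more than $\alpha^2N$ Brownian motions move by $\alpha$ within one step is below $e^{-N}$. ∎

Next we compute the mean force at frozen overlaps. Let $n=a+ib$, with $a,b\in\mathbb R^p$, $b^1=0$ and $|n|\le L\ell$. Put

$$
\bar h_i=r+[\xi_i\cdot n]_{L^2\ell},\qquad F(n)=\langle\xi X(\omega,\bar h)\rangle-re_1-n. \tag{11}
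$$

Write $b=\lambda\ell\beta$, where $\lambda^3=r^2\sqrt v/|w|^2$, and let $\beta^3$ be the coordinatewise cube.

**Lemma 5.** *W.o.p. there is a real unit vector $\zeta$, with $\zeta^1=0$ and $\max_\mu|\zeta^\mu|\le L^{-2}$, such that every $n$ as above with $|F(n)|\le L^3\ell^3$ satisfies*

$$
a=-\frac{|b|^2}{2r}e_1+\tilde O(\ell^3), \tag{12}
$$

$$
\operatorname{Im}[w^*F(n)]=\sqrt v\,\ell^3\big(\zeta-|\beta|^2\beta+\beta^3\big)+\tilde O(\ell^4). \tag{13}
$$

*Proof.* Let $f=F(0)$, which is $O(\ell^3)$ by (8). Given the frequencies, the variables $\sqrt N\operatorname{Im}(w^*f^\mu)$ for $\mu\ge2$ are independent, centered and subgaussian. Their variance is an empirical average with mean $v$. The coordinate $f^1$ is an empirical average with mean zero. By the Hoeffding and Bernstein inequalities, $\operatorname{Im}(w^*f)=\sqrt v\,\ell^3\zeta+O(\ell^4)$ w.o.p., with $\zeta$ as stated.

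For fixed $n$ and a unit vector $y$, the variables

$$
(\xi_i\cdot y)\big[X(\omega_i,\bar h_i)-X(\omega_i,r)\big]
$$

are i.i.d. and subgaussian with constant $CL^2\ell$. Their average deviates from its mean by more than $L^3\ell^4$ with probability at most $e^{-cL^2\alpha N}$. Both the average and the mean are $C$-Lipschitz in $n$. Nets as in Lemma 3 give, uniformly in $n$,

$$
F(n)=f+\mathbb E\big[\xi\,(\Phi(\bar h)-r-\xi\cdot n)\big]+\tilde O(\ell^4). \tag{14}
$$

The expectation is over one fresh row $\xi$.

Put $U=\xi\cdot a$, $V=\xi\cdot b$ and $h=r+U+iV$. The truncation acts with probability at most $Ce^{-cL^2}$ and can be ignored. By rotational symmetry,

$$
\Phi(h)-h=-\frac{w}{2r^2}\,hq+O(q^2),\qquad q=|h|^2-r^2=2rU+U^2+V^2.
$$

We bound remainders by Bessel's inequality $|\mathbb E\xi Y|^2\le\mathbb E|Y|^2$ and subgaussian moments. At first order (14) reads $F=f-wa+\tilde O(\ell^2)$, so $a=\tilde O(\ell^2)$. Using this, and writing $\tilde a=a+|b|^2e_1/(2r)$, we obtain

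$$
F=f-w\tilde a-\frac{iw}{2r^2}\,\mathbb E\big[\xi V(2rU+V^2)\big]+\tilde O(\ell^4).
$$

The expectation is $\tilde O(\ell^3)$, which proves (12). We may therefore replace $2rU$ in it by $-|b|^2$. For independent signs,

$$
\mathbb E\big[\xi V(V^2-|b|^2)\big]=2(|b|^2b-b^3).
$$

Since $\operatorname{Im}(w^*w\tilde a)=0$, (13) follows. ∎

The cubic force in (13) vanishes on every coordinate axis. These axes are the marginal directions that lead to other patterns. The cross-talk $\zeta$ holds the network away from all of them, and this gives a restoring force.

**Lemma 6.** *If $d=\beta-\zeta$ satisfies $|d|^2\le2$, then*

$$
d\cdot\big(\zeta-|\beta|^2\beta+\beta^3\big)\le-\frac{|d|^2}{16}+\frac CL .
$$

*Proof.* Write $\beta=s\zeta+\beta_\perp$, with $\beta_\perp\perp\zeta$ and $\tau=|\beta_\perp|$. Then $|d|^2=(s-1)^2+\tau^2$. The bound on the coordinates of $\zeta$ gives $d\cdot\beta^3\le\tau^4+C/L$. So the left side is at most $-Q+C/L$, where

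$$
Q=(s-1)(s^3-1)+\tau^2s(2s-1).
$$

For $s\ge3/4$ we have $Q\ge\frac38|d|^2$. For $1/2\le s\le3/4$ we have $Q\ge37/256$. For $s\le1/2$ we have $Q\ge7/16-\tau^2/8\ge3/16$. In each case $Q\ge|d|^2/16$. ∎

*Proof of Theorem 1.* At any time with $m^1\neq0$, put $n=m\,(m^1)^*/|m^1|-re_1$, and define $a,b,\beta,d$ from $n$ as above. Call $t_0$ *good* if

$$
|n(t_0)|\le L\ell,\qquad |d(t_0)|^2\le2,\qquad \sup_{0\le t\le2L}|m(t_0+t)-m(t_0)|\le L^2\ell^3 .
$$

*Step 1: the time $L$ is good.* Rotate the phases so that $z(t)\to r$. The convergence is exponential by Lemma 2(b). Apply Lemma 4 with $\bar m=ze_1$ and $\bar h_i=z$.

The quantities $\bar{\mathbb E}x_i$ and $\bar{\mathbb E}K_i$ depend only on $(\omega_i,\theta_i)$, so (8) applies to them. The mean of the first is $z(t)$. By Lemma 1, the mean of the second differs from $\chi(t-s)$ by at most $Ce^{-\gamma(t-s)}e^{-\gamma s}$. Thus, up to time $T\wedge\sigma$,

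$$
y=H+\chi*y,\qquad |H(t)|\le C\ell^3+Ce^{-\gamma t}\int_0^t|y|\,ds .
$$

Since $R$ is bounded,

$$
|y(t)|\le C\ell^3(1+t)+C\int_0^te^{-\gamma s}|y(s)|\,ds.
$$

Gronwall's inequality gives $|y(t)|\le C\ell^3(1+t)$. Hence $\sigma>T$, and $|m(t)-re_1|\le CL\ell^3$ on $[L,3L]$. So $L$ is good w.o.p.

*Step 2: one block.* Suppose that $t_0$ is good. Shift time so that $t_0=0$, and rotate so that $m^1(0)>0$. Apply Lemma 4 with the constant $\bar m=m(0)=re_1+n$ and the fields (11). Its hypothesis follows from (6). We work on the event in that lemma.

By Lemma 1, $\bar{\mathbb E}x_i(t)=X(\omega_i,\bar h_i)+O(e^{-\gamma L})$ for $t\ge L$. Likewise $\bar{\mathbb E}K_i=\chi_{\omega_i}(t-s)+O(L^2\ell)$ for $s\ge L$. When $s\le L$ and $t\ge2L$, both kernels are $O(e^{-\gamma L})$. By (8) we may also assume, once for all blocks, that

$$
\int_0^T|\mathcal A(\chi_\omega(s))-\chi(s)|\,ds=\tilde O(\ell^3).
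$$

With $F=F(n)$, equation (9) becomes

$$
y(t)=F+(\chi*y)(t)+M(t)+\tilde O(\ell^{7/2}),\qquad 2L\le t\le T\wedge\sigma. \tag{15}
$$

Goodness gives $|y|\le L^2\ell^3$ on $[0,2L]$, so $\sigma>2L$. Taking $t=2L$ in (15) shows that $|F|\le CL^2\ell^3$. Lemma 5 therefore applies. Since $|\beta|\le3$, it gives $|\Pi F|\le C\ell^3$.

Equation (15) extends to $[0,2L]$ if we add a term of size $CL^2\ell^3$ supported there. Solve it by Lemma 2(a). First we get $y=\tilde O(\ell^3)$, so that $\sigma>T$. Then, for $3L\le t\le T$,

$$
y(t)=y_0+t\,\Pi F+\Pi\int_0^tM\,ds+O(\ell^3),\qquad |y_0|\le CL^3\ell^3, \tag{16}
$$

where $y_0$ does not depend on $t$. This has two consequences:

$$
\sup_{L^4\le t\le T}|y(t)-y(L^4)|\le CL\ell^3,\qquad y(L^4)=L^4\big[\Pi F+O(\ell^3/L)\big].
$$

Making $m^1(L^4)$ positive requires a rotation by $\tilde O(\ell^3)$. This changes the other overlaps by only $\tilde O(\ell^4)$. By (5) and (13), the value of $d$ at time $L^4$ is

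$$
d_+=d+\epsilon\big[\zeta-|\beta|^2\beta+\beta^3+O(1/L)\big],\qquad \epsilon=\frac{\sqrt v\,L^4\ell^2}{\lambda\Delta'(0)}>0 .
$$

Lemma 6 gives

$$
|d_+|^2\le(1-\epsilon/8)|d|^2+C\epsilon/L\le2. \tag{17}
$$

Also $|n|=O(\ell)$ throughout the block, by (12). Hence $t_0+L^4$ is good.

*Step 3: iteration.* Let $t_k=L+kL^4$. The reference fields in Step 2 depend only on the state at $t_k$, and Lemma 4 is uniform in that state. By the Markov property, the probability that $t_k$ is good and the conclusions of Step 2 fail is at most $e^{-3p}$. So w.o.p. they hold for all $k\le e^p$.

By (12) and $\lambda^2=2rA$, we have on $[t_k,t_{k+1}]$

$$
|m^1(t)|=r-A\ell^2|\beta(t_k)|^2+\tilde O(\ell^3),\qquad \sum_{\mu\ge2}|m^\mu(t)|^2=2rA\ell^2|\beta(t_k)|^2+\tilde O(\ell^4).
$$

This proves (i). By (17), $|d(t_k)|^2\le2e^{-k\epsilon/8}+C/L$. For $t\ge\ell^{-2}\sqrt L$ this gives $|\beta(t_k)|^2=1+O(L^{-1/2})$, which proves (ii). ∎

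We now apply the theorem to specific distributions, including the one studied in Ref. [6]:

$$
g=C_0\delta_0+C_1(\delta_{\omega_1}+\delta_{-\omega_1}),\qquad C_1=(1-C_0)/2>0. \tag{18}
$$

In a *partial cue*, each neuron is set to its pattern value with probability $\varepsilon>0$, and otherwise has a uniformly random phase. These choices are independent of each other and of the frequencies.

**Theorem 2.** *Fix $D>0$ and a partial cue. The hypotheses of Theorem 1, and hence its conclusions, hold in each of these cases:*

*(a) $g$ is Lorentzian with half-width $\Gamma>0$, and $\Gamma+D<1/2$.*

*(b) $D<1/2$, and $g\ne\delta_0$ is symmetric and sufficiently close to $\delta_0$ in the weak topology. This includes (18) with small $\omega_1>0$.*

*(c) $g$ is given by (18), $C_1<2D<C_0$, and $\omega_1$ is sufficiently large.*

The condition in (a) is the classical synchronization threshold [3]. Only the one-pattern model has to be examined. Stability in case (b) is essentially known [12].

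*Proof.* (a) We allow $\Gamma=0$ for later use. The moments $c_k=\mathbb Ee^{ik\phi}$ of (2) obey

$$
\dot c_k=(ik\omega-Dk^2)c_k+\tfrac k2(hc_{k-1}-h^*c_{k+1}),\qquad k\ge1,\quad c_0=1.
$$

For smooth initial data independent of $\omega$, they are bounded and analytic in $\operatorname{Im}\omega\ge0$, because $\frac d{dt}\sum_{k\ge1}|c_k|^2/k\le|hc_1|$ there. The Lorentzian average is thus the value at $\omega=i\Gamma$. By approximation, for every initial law independent of $\omega$, the averaged oscillator has frequency zero and noise generator $\mathcal D=D\partial_\phi^2-\Gamma|\partial_\phi|$. This is the known equivalence with Cauchy noise [17]. In the rest of (a), $P$ and $\rho$ refer to this oscillator.

For real $h$, the stationary recursion is that of the modified Bessel functions. With $\nu=\Gamma/D$ and $j_{\nu,k}$ the positive zeros of $J_\nu$,

$$
\frac{\Phi(h)}h=\frac{I_{\nu+1}(h/D)}{hI_\nu(h/D)}=\sum_{k\ge1}\frac{2D}{h^2+D^2j_{\nu,k}^2}.
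$$

This equals $1/[2(\Gamma+D)]$ at $h=0$, has negative derivative for $h>0$, and tends to zero. So there is a unique $r>0$ with $\Phi(r)=r$, and $\Phi'(r)<1$.

By reflection symmetry $\chi=\operatorname{diag}(\chi_\parallel,\chi_\perp)$, with $\int\chi_\parallel=\Phi'(r)$ and $\int\chi_\perp=1$. It suffices to show that both kernels are nonnegative. In that case $|\hat\chi_\parallel|<1$ on $\operatorname{Re}\kappa\ge0$, and $1-\hat\chi_\perp$ has only a simple zero there, at $0$.

Regard even functions of $\phi$ as functions of $c=\cos\phi$. The heat equation becomes $\partial_tf=(1-c^2)f_{cc}-cf_c$. Differentiating once or twice in $c$ and using the maximum principle shows that it preserves monotonicity and convexity. So does $e^{t\mathcal D}$, which is an average of heat operators. The drift of a real field acts on $c$ by increasing maps. By Trotter's formula, $P_{s,t}$ preserves increasing functions of $c$. Hence

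$$
\chi_\parallel(t)=-\int\rho\,\sin\phi\ \partial_\phi(P_{0,t}\cos)\,d\phi\ge0.
$$

Let $\mathcal C$ be the cone of nonnegative, increasing, convex functions of $c$. Under the drift $-r\sin\phi$ alone, a density is composed with $(c-\tau)/(1-\tau c)$ and multiplied by $\sqrt{1-\tau^2}/(1-\tau c)$, where $\tau=\tanh rt$. Each operation preserves $\mathcal C$. Starting from the uniform density, we conclude that $\rho\in\mathcal C$. In the same way, the solution of

$$
\partial_tG=\mathcal DG+r\sin\phi\,\partial_\phi G,\qquad G(0)=\rho,
$$

stays in $\mathcal C$. The function $-\partial_\phi G$ is the first-order change of the density when the field is turned by a small angle at all negative times. Therefore $r\int_t^\infty\chi_\perp=\int G\cos\phi\,d\phi$. Differentiating in $t$ and integrating by parts,

$$
r\chi_\perp=\int G\,[(\Gamma+D)\cos\phi+r\cos2\phi]\,d\phi=\int\Big[(\Gamma+D)G_c\sin^2\phi+\frac r3G_{cc}\sin^4\phi\Big]d\phi\ge0 .
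$$

This proves stability.

For the partial cue $z(t)$ is real. By (4) and monotonicity, the law of $\cos\phi(t)$ increases stochastically with the field and with the initial law of $\cos\phi$. Choose $0<h_0<\min(\varepsilon,r)$ so small that the stationary density in the field $h_0$ exceeds $(1-\varepsilon)/2\pi$. The cue dominates that density. As long as $z\ge h_0$, we then have $z\ge\Phi(h_0)>h_0$. Hence $z\ge h_0$ for all time.

Comparison with constant fields shows that $z_-=\liminf z$ and $z_+=\limsup z$ satisfy $z_-\ge\Phi(z_-)$ and $z_+\le\Phi(z_+)$. So $z\to r$, and the cue is attracted. The same two inequalities give $z\to0$ when $\Gamma+D>1/2$.

(b), (c) We argue along any sequence of distributions with $g\to\delta_0$ or $\omega_1\to\infty$, respectively. In case (b) set $C_0=1$ and $C_1=0$. After a change of time scale, part (a) with $\Gamma=0$ applies to identical oscillators with coupling $C_0>2D$. They have a stable state, with field $r_0>0$, that attracts the cue. With coupling $C_1<2D$, their order parameter tends to zero.

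On a bounded time interval, the flow of (2) and its derivative depend continuously on $\omega$. They are also unaffected in the limit by a field component $f(t)e^{i\omega't}$, with $f$ continuous and $|\omega-\omega'|\to\infty$. This follows pathwise from the Riemann–Lebesgue lemma and Gronwall's inequality.

Together with Lemma 1, these facts give $\Phi\to C_0X(0,\cdot)$ in $C^1$. By symmetry $\Phi$ is real on the real axis, so it has a fixed point $r\to r_0$. They also give

$$
\hat\chi(\kappa)=C_0\hat\chi_0(\kappa)+\frac{C_1}2\sum_\pm\frac{I}{\kappa+D\pm i\omega_1}+o(1),
$$

uniformly on $\operatorname{Re}\kappa\ge-\gamma$ for a small $\gamma$. Here $\chi_0$ is computed in the field $r_0$.

For bounded $\kappa$ the middle term tends to zero. For large $|\kappa|$ the first term is small, and the middle term has norm at most $C_1/[2(D-\gamma)]+o(1)<1$. By Hurwitz's theorem, $\Delta$ eventually has exactly one zero in the half-plane, and this zero must be $\kappa=0$. Moreover $(I-\hat\chi)^{-1}$ is uniformly bounded on $\operatorname{Re}\kappa=-\gamma$. The constants in Lemma 2 are therefore uniform along the sequence.

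Finally, let the peaks evolve as separate Kuramoto models, and add their fields. By the averaging above, this sum solves the equation for $z$ up to $o(1)$ on bounded intervals. By (4) and Gronwall's inequality it equals $z+o(1)$ there. The central field tends to $r_0$ and the side fields tend to zero. Lemma 2(b), applied on a fixed late interval, shows that the cue is attracted. ∎

## III. Summary and Discussions

We have shown that *with noise and unequal native frequencies, every linearly stable synchronized state of the Kuramoto model yields associative memory at small extensive load, with a lifetime at least exponential in the number of stored patterns.* For Lorentzian frequencies this covers the whole synchronized phase. Any fixed positive fraction of a pattern is then a sufficient cue, if the load is small enough.

The proof explains why the states that connect two patterns [9,10] do not erase the memory. Unequal frequencies give the neurons unequal mean phase lags. The projections of these lags on the other patterns add up to a force of order $\sqrt\alpha$. This force displaces the network by order $\alpha^{1/6}$, in a direction shared by very many patterns. Around the displaced state, every direction that leads to another pattern has a restoring force.

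The result also bears on the approximation of Ref. [6]. For the distribution (18), the central neurons have $\operatorname{Im}X=0$, so

$$
A=\frac12\left[\frac{r(1-C_0)\,\big(\operatorname{Im}X(\omega_1,r)\big)^2}{(1-\Phi'(r))^2}\right]^{1/3}.
$$

In case (c) of Theorem 2 the side neurons drift rapidly, and setting their outputs to zero would give $A=0$. *In that regime the desynchronized neurons supply the leading correction to the overlap at small load, together with the force that pins the memory.* Yoshioka and Shiino [7] had observed, within their approximation, that such neurons contribute to the cross-talk variance.

Several predictions of Ref. [6] remain unproved. Our threshold $\alpha_0$ depends on $D$, and the proof does not cover the noiseless model. We do not determine the critical load or the gap at intermediate $\omega_1$. The large-$\omega_1$ regime with $2D<C_1$ is also outside our results. There the side peaks can synchronize among themselves, and one would need a version of Theorem 1 for states with several collective frequencies.
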